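# Linear Convergence of Pattern Search for Discrete $L_1$–Approximation and Related Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bogani, Gasparo and Papini designed a pattern search method for discrete $L_1$–approximation and proved that, for a rational matrix of full rank, its limit points are minimizers. We show that the whole sequence generated by the same method converges R-linearly to a minimizer, for every real matrix, with a bound on the rate that is independent of the right-hand side. R-linear convergence extends to every solvable linearly constrained problem with objective $p(x)+h(Ex)$, where $p$ is convex and piecewise affine, $E$ is any matrix, and $h$ is strongly convex with Lipschitz gradient. The search directions must belong to a finite set and conform to the nearby constraints and hyperplanes of nondifferentiability. Any decrease may be accepted, and the minimizers may be degenerate and nonisolated. An example shows that the result fails for a general smooth convex term.

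**Keywords** Pattern search methods · Nonsmooth optimization · Linear $L_1$–estimation · Linear convergence · Error bounds

## 1 Introduction

Pattern search methods compare the objective function at the iterate $x^k$ with its values at finitely many points $x^k+\Delta_kd$. They may move to any better point, however small the gain, and they shorten the steplength $\Delta_k$ when none is found. Their general theory [1–3] gives stationarity properties of limit points. The iterates themselves need not converge [4].

For a nonsmooth function the directions must be chosen with care. Bogani, Gasparo and Papini [5] considered the discrete $L_1$–approximation problem

$$\min_{x\in\mathbb R^n} f(x):=\|A^Tx-b\|_1,\qquad A\in\mathbb R^{n\times m},\tag{1}$$

and used directions that conform to the hyperplanes of nondifferentiability near $x^k$. Their main result [5, Theorem 4.2] says that, if $A$ is rational and has rank $n$, then limit points exist and are minimizers. In [6, 7] they carried the approach over to piecewise smooth functions and linear constraints, with first-order optimality conditions at limits of suitable subsequences. We know of no rate of convergence for these methods, even for (1).

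The closest results on rates concern smooth functions. Near a minimizer with positive definite Hessian, Dolan, Lewis and Torczon [8] proved R-linear convergence of the subsequence of unsuccessful iterates. Linear rates that count all iterations hold for smooth strongly convex functions when a sufficient decrease test is imposed [9, 10]. For nonsmooth functions, sublinear bounds have been obtained by smoothing [11]; see also the survey [12].

In this paper we prove R-linear convergence of the entire sequence, without changing the method of [5]. For (1), Theorem 4.1 gives a global iteration bound whose constant is independent of $b$, and needs neither assumption on $A$. Our main result, Theorem 4.2, gives an asymptotic linear rate for the more general problem

$$\min_{x\in\Omega} f(x):=p(x)+h(Ex),\tag{2}$$

whenever a minimizer exists. Here $\Omega$ is a polyhedron, $p$ is convex and piecewise affine, $E$ is an arbitrary matrix, and $h$ is strongly convex with Lipschitz gradient. This structure goes back to the work of Luo and Tseng on the linear convergence of gradient-based methods [13, 14]. It includes the lasso, convex quadratic programs, and the box-constrained problem proposed in [5, Sect. 6]. The class is narrower than the piecewise smooth class of [6], but we show that the conclusion is false in that class, even under convexity.

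The difficulty in (2) is that $f$ grows linearly in some directions and quadratically in others. A gain of order $\Delta_k$ in the former could pay for a drift of order $\sqrt{\Delta_k}$ in the latter. We exclude this by an estimate on the length of descent paths.

Section 2 contains the assumptions and some convex analysis. Descent paths are studied in Sect. 3. The algorithm and the convergence theorems are in Sect. 4, and their limits are discussed in Sects. 5 and 6.

As in [5], $a_j$ is the $j$th column of $A$, $\rho_j(x):=a_j^Tx-b_j$ and $\Pi_j:=\{x:\rho_j(x)=0\}$. Zero columns are discarded. We set $\mathcal I(x,\eta):=\{j:\operatorname{dist}(x,\Pi_j)\le\eta\}$. The norm $\|\cdot\|$ is Euclidean, and $P_V$ is the orthogonal projector onto a subspace $V$.

## 2 Background

For $\sigma\in\{-1,1\}^m$, we call $\{x:\sigma_j\rho_j(x)\le0,\ j=1,\dots,m\}$ a *cell*. For each $x$ we fix one $\sigma$ whose cell contains $x$, and call it the *label* of $x$. There are at most $M:=2^m$ labels. The following assumptions hold throughout.

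**Assumption 2.1** $p:\mathbb R^n\to\mathbb R$ is convex, and affine on each cell. Moreover, $\Omega=\{x:\rho_j(x)\le0,\ j\in\mathcal J\}$ for some $\mathcal J\subseteq\{1,\dots,m\}$, possibly empty.

**Assumption 2.2** $E\in\mathbb R^{s\times n}$, and $h:\mathbb R^s\to\mathbb R$ is strongly convex with modulus $\mu>0$ and has an $L$-Lipschitz gradient.

**Assumption 2.3** The set $X^*$ of minimizers of (2) is nonempty.

Any convex piecewise affine function and any polyhedron satisfy Assumption 2.1, once enough hyperplanes are listed. Problem (1) corresponds to $E=0$ and $\mathcal J=\emptyset$. We write $f^*$ for the minimum and put $f:=+\infty$ outside $\Omega$.

We fix a finite set of directions $D\subset\mathbb R^n$, with $\omega:=\max_{d\in D}\|d\|>0$. The letters $C,c,\delta$ denote positive constants that may change from line to line. They may depend on the problem, on $D$, on the parameters $\tau,\alpha_L,\alpha_U$ of Algorithm 4.1, and on objects fixed in the statement at hand. They never depend on a particular path or run.

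**Definition 2.1** A set $\Gamma\subseteq D$ *conforms* to an index set $I$ if each of the cones
$$\mathcal K_\sigma(I):=\{v:\sigma_ja_j^Tv\le0,\ j\in I\},\qquad\sigma\in\{-1,1\}^I,$$
is generated by elements of $\Gamma$. For $I=\emptyset$, this means that $\Gamma$ positively spans $\mathbb R^n$.

Such a set also conforms to every $I'\subseteq I$, since each cone of $I'$ is a union of cones of $I$. By Carathéodory's theorem, the generators representing a vector can be taken linearly independent. As $D$ is finite, each $v\in\mathcal K_\sigma(I)$ can therefore be written as

$$v=\sum_i\lambda_id_i,\qquad d_i\in\Gamma\cap\mathcal K_\sigma(I),\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le C\|v\|.\tag{3}$$

We use Hoffman's bound [15]: for a solvable finite system of linear equations and inequalities, the distance of any point from the solution set is at most a constant times the largest violation at that point.

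The following splitting is standard in the theory of error bounds [13, 14]. Fix $\bar x\in X^*$, let $\bar y:=E\bar x$, and define
$$\ell(x):=p(x)-p(\bar x)+\nabla h(\bar y)^TE(x-\bar x),\qquad r(y):=h(y)-h(\bar y)-\nabla h(\bar y)^T(y-\bar y).$$
On the cell of $\sigma$, we have $\ell(x)=g_\sigma^Tx+\text{const}$ for some vector $g_\sigma$. For a subspace $V\subseteq\mathbb R^s$, put
$$\varphi_V(x):=\Big(r(Ex)-\min_{v\in V}r(Ex+v)\Big)^{1/2}.$$
Finally, let $\varphi(x):=\varphi_{\mathbb R^s}(x)=r(Ex)^{1/2}$ and $e:=\ell+\varphi$. Clearly $\varphi_V\le\varphi$.

**Proposition 2.1**

(i) *Each $\varphi_V$ is Lipschitz continuous, and $\sqrt{2\mu}\,\varphi_V(x)\le\|P_V\nabla r(Ex)\|$.*

(ii) *The function $e$ is Lipschitz continuous and, for $x\in\Omega$,*
$$f(x)-f^*=\ell(x)+\varphi(x)^2,\qquad\ell(x)\ge0,\qquad\operatorname{dist}(x,X^*)\le Ce(x).\tag{4}$$

*Proof* (i) The inequality follows from the strong convexity of $r$ on $Ex+V$. Let $v(y)$ minimize $r(y+\cdot)$ over $V$. The convex function $\min_{v\in V}r(\cdot+v)$ lies below $r(\cdot+v(y))$ and touches it at $y$, so it has gradient $\nabla r(y+v(y))$ there. Hence $r_V(y):=r(y)-r(y+v(y))$ satisfies
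$$\|\nabla r_V(y)\|\le L\|v(y)\|\le L\sqrt{2r_V(y)/\mu}.$$
Thus $\sqrt{r_V}$ is Lipschitz continuous.

(ii) The first claim and the identity are now immediate. For $x\in\Omega$ and $0<t\le1$, convexity of $\ell$ gives $0\le f(\bar x+t(x-\bar x))-f^*\le t\ell(x)+O(t^2)$, so $\ell(x)\ge0$. It follows that $X^*=\{x\in\Omega:\ell(x)\le0,\ Ex=\bar y\}$. The function $\ell$ is a maximum of finitely many affine functions, and $\|Ex-\bar y\|\le\sqrt{2/\mu}\,\varphi(x)$. Hoffman's bound gives the last inequality. □

## 3 Descent Paths

A *descent path* is a sequence $z^0,\dots,z^T$ in $\Omega$ along which $f$ strictly decreases. Its *steps* are the vectors $z^{t+1}-z^t$. The first lemma uses the classical doubling argument behind the unavoidability of Zimin words [16].

**Lemma 3.1** *Let $S\subset\mathbb R^n$ be finite. There exist $N_S\in\mathbb N$ and $\delta>0$ such that, for $0<\Delta\le1$, every descent path with $N_S$ steps, all in $\Delta S$, contains two points $z^i,z^j$ with equal labels and $f(z^i)-f(z^j)\ge\delta\Delta^2$.*

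*Proof* Attach to the index $t$ a letter, consisting of the label of $z^t$ and the vector $(z^{t+1}-z^t)/\Delta$. There are at most $B:=M|S|$ letters. Put $n_0:=1$ and $n_{\nu+1}:=n_\nu(B^{n_\nu}+1)$. We claim that any $n_\nu$ consecutive indices contain distinct indices $t(\xi)$, $\xi\in\{0,1\}^\nu$, with a common label $\sigma$ and such that
$$z^{t(\xi)}=z^{t(0)}+\Delta\sum_{i=1}^\nu\xi_iv_i$$
for some vectors $v_i$. This is trivial for $\nu=0$. Among $B^{n_\nu}+1$ disjoint blocks of $n_\nu$ indices, two carry the same word. The points of the second are then a translate of those of the first. A configuration in the first block, together with its copy in the second, proves the claim for $\nu+1$.

Take $\nu:=s+1$ and $N_S:=n_\nu$. Each $v_i$ is a sum of at most $N_S$ elements of $S$, so it belongs to a fixed finite set. If $Ev_i=0$ for some $i$, two of the values $f(z^{t(\xi)})$ differ by $\Delta|g_\sigma^Tv_i|$. This number is nonzero, hence at least $\delta\Delta\ge\delta\Delta^2$.

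Otherwise $\|Ev_i\|\ge c$ for all $i$. Define $F(\xi):=f(z^{t(0)}+\Delta\sum\xi_iv_i)$ for $\xi\in[0,1]^\nu$. All these points lie in $\Omega$ and in one cell. Since $\nu>s$, there is $\lambda$ with $\sum\lambda_iEv_i=0$ and $\max|\lambda_i|=1/2$. The slope of $F$ along $\lambda$ is constant, and we choose the sign of $\lambda$ to make it nonnegative.

Let $\xi^0$ be the vertex with $\xi^0_i=0$ if $\lambda_i\ge0$ and $\xi^0_i=1$ otherwise. Then $\xi^1:=\xi^0+\lambda$ lies in the cube, $F(\xi^1)\ge F(\xi^0)$, and $\xi^1_i=1/2$ for some $i$. Replace this coordinate by $0$ and by $1$. By strong convexity of $r$, the mean of the two resulting values of $F$ is at least $F(\xi^1)+\mu c^2\Delta^2/8$. The convex function $F$ attains its maximum at a vertex, so its value at some vertex exceeds $F(\xi^0)$ by at least $\mu c^2\Delta^2/8$. □

We next single out the sequences along which the piecewise affine part makes no progress.

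**Definition 3.1** A finite sequence in $\Omega$ is *$V$-flat* if any two of its points $z,z'$ with equal labels satisfy $\ell(z)=\ell(z')$ and $E(z-z')\in V$. It is *flat* if it is $\mathbb R^s$-flat.

For two such points, (4) and the definition of $\varphi_V$ give

$$f(z)-f(z')=\varphi_V(z)^2-\varphi_V(z')^2.\tag{5}$$

**Lemma 3.2** *Fix a finite set $S\subset\mathbb R^n$, a subspace $V$ and $K>0$. There exists $N\ge1$ such that, for $0<\Delta\le1$, every $V$-flat descent path with steps in $\Delta S$ and $\varphi_V(z^0)\le K\Delta$ has fewer than $N$ steps.*

*Proof* By (5), $\varphi_V$ decreases along the occurrences of each label. Its running maximum can therefore increase only when a new label appears, and then by at most $C\Delta$. So $\varphi_V\le K'\Delta$ on the whole path, where $K':=K+MC$.

By Lemma 3.1 and (5), in each block of $N_S$ steps $\varphi_V^2$ drops by at least $\delta\Delta^2$ between two occurrences of some label. A given label can serve in at most $K'^2/\delta$ nonoverlapping blocks. Hence there are at most $MK'^2/\delta$ such blocks. □

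We need a stronger estimate, one that tolerates occasional violations of flatness.

**Definition 3.2** A *segment of size* $\Delta\in(0,1]$ is a descent path with at least one step, all steps in $\Delta D$, which is flat or has exactly one step. Its steps are also said to have size $\Delta$. A *chain* is a descent path split into consecutive segments. Its *length* $\mathcal L$ is the sum of the sizes of its steps. Its *cost* $\mathcal C$ is the sum of the sizes of its segments.

Thus a flat segment is charged only once, however many steps it has. The induction over subspaces below is in the spirit of the perceptron cycling theorem [17, 18]. That theorem bounds the norm of a trajectory, whereas we have to bound a length.

**Theorem 3.1** *There exists $C_0$ such that every chain starting at $z^0$ satisfies $\mathcal L\le C_0(\mathcal C+\varphi(z^0))$.*

*Proof* Let $W$ be the finite set of vectors $E(d_1+\dots+d_i)$, with $1\le i\le M$ and $d_1,\dots,d_i\in D$. Let $\mathcal V$ be the finite family of subspaces spanned by subsets of $W$. A *$V$-chain* is a chain whose segments with more than one step are $V$-flat. We prove, by induction on the dimension of $V\in\mathcal V$, that all $V$-chains satisfy

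$$\mathcal L\le C_V(\mathcal C+\varphi_V(z^0)).\tag{6}$$

The case $V=\operatorname{span}W$ gives the theorem.

If $V=\{0\}$, then (5) shows that the points of a $V$-flat descent path have distinct labels. Hence $\mathcal L\le M\mathcal C$.

Now let $V\ne\{0\}$, write $\psi:=\varphi_V$, and let $C'\ge1$ be a constant in (6) valid for all members of $\mathcal V$ of smaller dimension. Let $\theta\in(0,1)$ be small, as specified below, and put $\varepsilon_0:=\theta^{2|W|+2}$. The intervals $(\theta\varepsilon,\varepsilon/\theta]$, for $\varepsilon=\theta^2,\theta^4,\dots,\varepsilon_0$, are disjoint, and there are $|W|+1$ of them. So for each $z$ we can choose one of these values $\varepsilon=\varepsilon(z)$ such that

$$|\nabla r(Ez)^Tw|\notin\big(\theta\varepsilon\psi(z),\ \varepsilon\psi(z)/\theta\big]\qquad\text{for all }w\in W.\tag{7}$$

*Step 1: short chains.* We show that every $V$-chain from $z$ to $z'$ with $\mathcal L\le\varepsilon(z)\psi(z)$ satisfies $\psi(z')\le2\psi(z)$ and

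$$\mathcal L\le\tfrac12\varepsilon(z)\psi(z)+C_1(\psi(z)-\psi(z'))+C_2\mathcal C,\tag{8}$$

with constants $C_1\ge1$ and $C_2$. This is trivial for a chain without steps, so we assume $\psi_0:=\psi(z)>0$. Write $\varepsilon:=\varepsilon(z)$ and $G:=\nabla r(Ez)$, and set
$$V':=\operatorname{span}\{w\in W\cap V:|G^Tw|\le\theta\varepsilon\psi_0\},\qquad\kappa:=\frac{\varepsilon\psi_0}{2M\theta}.$$
Since $W$ is finite, $\|P_{V'}G\|\le C\theta\varepsilon\psi_0$, and so $\varphi_{V'}(z)\le C\theta\varepsilon\psi_0$. The chain stays within distance $\omega\varepsilon\psi_0$ of $z$. On that ball, $\psi\le(1+C\varepsilon)\psi_0$ and $\|\nabla r(E\,\cdot)-G\|\le C\varepsilon\psi_0$.

These constants are independent of $\theta$. We can therefore fix $\theta$, independently of the chain, so that $\psi\le2\psi_0$ on the chain,

$$C'\varphi_{V'}(z)\le\tfrac12\varepsilon\psi_0,\tag{9}$$

and every step from $x$ to $x+\Delta d$ satisfies

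$$|r(Ex+\Delta Ed)-r(Ex)-\Delta G^TEd|\le\kappa\Delta.\tag{10}$$

By (9), $\varphi_{V'}(z)<\varphi_V(z)$, so $V'$ is a proper subspace of $V$.

Call a step of size $\Delta$ *fast* if it lowers $f$ by more than $\kappa\Delta$. Let $\mathcal F$ be the total size of the fast steps. We claim that a part of a $V$-flat segment without fast steps is $V'$-flat.

To see this, regard its labels as the vertices of a directed multigraph, and its steps as the edges. Each vertex has a well defined value of $\ell$ and a well defined coset $Ex+V$. Take a simple directed cycle, with directions $d_1,\dots,d_i$. Then $i\le M$, so $w:=E(d_1+\dots+d_i)\in W$. The changes of coset cancel around the cycle, so $w\in V$. The changes of $\ell$ cancel too, so the changes of $r$ and those of $f$ have the same sum.

No step of the cycle is fast, and (10) gives $|G^Tw|\le2M\kappa=\varepsilon\psi_0/\theta$. By (7), $w\in V'$. The steps between two points with equal labels form a closed walk, whose edges can be partitioned into simple directed cycles. This proves the claim.

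Cutting before and after each fast step therefore produces a $V'$-chain of cost at most $\mathcal C+2\mathcal F$. By the induction hypothesis and (9),

$$\mathcal L\le C'(\mathcal C+2\mathcal F)+\tfrac12\varepsilon\psi_0.\tag{11}$$

It remains to bound $\mathcal F$. In each original segment with more than one step, go from the first point to the last point with the same label, and call this part, possibly without steps, a *loop*. Call the next step, if there is one, a *link*, and repeat from its endpoint. Each segment has at most $M$ links. One-step segments also count as links. Thus the links have total size at most $M\mathcal C$.

A link of size $\Delta$ raises $\psi$ by at most $C\Delta$. For a loop from $x$ to $x'$ whose fast steps have total size $\mathcal F'$, (5) gives $\psi(x)^2-\psi(x')^2\ge\kappa\mathcal F'$. Hence
$$\psi(x)-\psi(x')\ge\frac{\kappa\mathcal F'}{4\psi_0}\ge c_1\mathcal F',\qquad c_1:=\frac{\varepsilon_0}{8M}.$$
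Adding these estimates, we get $\psi(z)-\psi(z')\ge c_1(\mathcal F-M\mathcal C)-CM\mathcal C$. Together with (11), this proves (8) with $C_1=2C'/c_1$.

*Step 2: arbitrary chains.* Let $K$ be a constant, chosen below. In each segment of size $\Delta$ with more than one step, split into single steps everything after the first point, if any, where $\psi\le K\Delta$. By Lemma 3.2, the new cost $\mathcal C'$ is at most $N\mathcal C$, where $N$ depends on $K$. Now every step of a segment with more than one step starts at a point where $\psi>K\Delta$.

Divide the chain into consecutive *windows*. The window starting at $z$ is the shortest initial part of what remains whose length exceeds $\varepsilon(z)\psi(z)$. If there is none, the procedure stops and leaves a remainder of length at most $\psi(z)$.

Consider a window from $z$ to $z''$, with length $\mathcal L_i$ and with cost $\mathcal C_i$ for the induced splitting. Let its last step start at $z'$ and have size $\Delta'$. We apply (8) to the part from $z$ to $z'$. Since $\varepsilon(z)\psi(z)<\mathcal L_i$, $\Delta'\le\mathcal C_i$ and $\psi(z'')\le\psi(z')+C\Delta'$, we find
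$$\tfrac12\mathcal L_i\le C_1(\psi(z)-\psi(z''))+C_3\mathcal C_i,$$
with $C_3$ independent of $K$. Summing over the windows and adding the remainder gives

$$\mathcal L\le2C_1\psi(z^0)+2C_3\sum_i\mathcal C_i.\tag{12}$$

The division increases the cost only when a window ends strictly inside a segment. The increase is then $\Delta'$, and
$$K\Delta'<\psi(z')\le2\psi(z)\le2\mathcal L_i/\varepsilon_0.$$
Therefore $\sum_i\mathcal C_i\le\mathcal C'+2\mathcal L/(K\varepsilon_0)$. With $K:=8C_3/\varepsilon_0$, (12) yields $\mathcal L\le4C_1\psi(z^0)+4C_3N\mathcal C$, which is (6). □

## 4 Algorithm and Convergence Results

**Algorithm 4.1** Data: $x^0\in\Omega$; $\Delta_0,\eta>0$; a real number $\tau>1$; integers $\alpha_L<0\le\alpha_U$; a finite set $D$ large enough for Step 1 to be possible. For $k=0,1,\dots$:

*Step 1.* Choose $\Gamma^k\subseteq D$ conforming to $\mathcal I(x^k,\eta)$.

*Step 2.* Perform one of the following.

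- *Successful iteration.* For some $d\in D$ with $f(x^k+\Delta_kd)<f(x^k)$, set $x^{k+1}:=x^k+\Delta_kd$. Choose an integer $\alpha_k\in[0,\alpha_U]$.
- *Unsuccessful iteration,* allowed only if $f(x^k+\Delta_kd)\ge f(x^k)$ for all $d\in\Gamma^k$. Set $x^{k+1}:=x^k$. Choose an integer $\alpha_k\in[\alpha_L,-1]$.

*Step 3.* Set $\Delta_{k+1}:=\tau^{\alpha_k}\Delta_k$.

In [5], all directions, including the optional ones, are required to lie in a finite set. So every run of [5, Algorithm 4.1] is a run of the algorithm above. We write $f_k:=f(x^k)$ and $R_k:=\sum_{t\ge k}\Delta_t$. Note that $\Delta_j<\Delta_k$ implies $\Delta_j\le\Delta_k/\tau$.

**Lemma 4.1**

(i) *For each $N$ there is a finite set $S_N$, depending only on $N,D,\tau,\alpha_L,\alpha_U$, such that $x^j-x^i\in\Delta_kS_N$ for $k\le i\le j\le k+N$.*

(ii) *If $\Delta_{k+N}\ge\Delta_k$, then at least $N/(1+\alpha_U)$ of the iterations $k,\dots,k+N-1$ are successful. If, in addition, $N=N_1:=(1+\alpha_U)M$, then two of the points $x^k,\dots,x^{k+N_1}$ have equal labels and different values of $f$.*

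(iii) *Suppose that, for some $N\ge1$, some $C$ and all $k\ge k_0$,*
$$\Delta_{k+N}\le\Delta_k/\tau+C(f_k-f_{k+N}).\tag{13}$$
*Then $R_k\le C'(\Delta_k+f_k-f^*)$ for $k\ge k_0$, where $C'$ depends only on $N,C,\tau,\alpha_U$.*

*Proof* Item (i) holds because $\Delta_t/\Delta_k$ has finitely many possible values for $k\le t\le k+N$. In (ii), the number of unsuccessful iterations is at most $\alpha_U$ times the number of successful ones. Moreover, $M$ successes produce $M+1$ points with different values of $f$. For (iii), adding (13) at $k,k+N,k+2N,\dots$ gives
$$(1-1/\tau)\sum_{i=0}^j\Delta_{k+iN}\le\Delta_k+C(f_k-f^*)\qquad\text{for every }j.$$
The remaining terms of $R_k$ are bounded through $\Delta_{t+1}\le\tau^{\alpha_U}\Delta_t$. □

We treat (1) first, allowing an additional linear term. This case does not need Sect. 3.

**Theorem 4.1** *Let $\Omega=\mathbb R^n$ and let $f(x)=g^Tx+\|A^Tx-b\|_1$ be bounded below, as is always the case for $g=0$. Every run of Algorithm 4.1 converges to a minimizer $x^*$. Moreover, let $\eta_0:=\min\{\eta,\Delta_0\}$ and $0<\varepsilon\le\eta_0$. Then $\|x^k-x^*\|+\Delta_k\le\varepsilon$ whenever*
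$$k\ge C\left(\frac{\Delta_0+f(x^0)-f^*}{\eta_0}+\log\frac{\eta_0}{\varepsilon}\right),$$
*where $C$ depends only on $A,g,D,\tau,\alpha_L,\alpha_U$.*

*Proof* In this proof all constants depend only on the listed data. On the cell of $\sigma$, the linear part of $f$ is $g_\sigma=g-\sum_j\sigma_ja_j$, whatever $b$ is. If $\Delta_{k+N_1}\ge\Delta_k$, Lemma 4.1(i),(ii) give two values among $f_k,\dots,f_{k+N_1}$ that differ by $\Delta_k|g_\sigma^Tw|\neq0$, with $w\in S_{N_1}$. Hence $f_k-f_{k+N_1}\ge\delta\Delta_k$. So (13) holds for all $k$ with $N=N_1$, and

$$R_k\le C(\Delta_k+f_k-f^*).\tag{14}$$

In particular $\Delta_k\to0$, and $x^k$ converges to a point $x^*$ with $\|x^k-x^*\|\le\omega R_k$.

Let iteration $u$ be unsuccessful, with $\omega\Delta_u\le\eta$. Put $I:=\mathcal I(x^u,\omega\Delta_u)$ and
$$\pi(v):=g^Tv+\sum_{j\in I}|a_j^Tv|+\sum_{j\notin I}\operatorname{sign}(\rho_j(x^u))\,a_j^Tv.$$
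For $d\in\Gamma^u$, we have $0\le f(x^u+\Delta_ud)-f_u\le\Delta_u\pi(d)$. As in [5, Theorem 3.1], linearity of $\pi$ on each cone $\mathcal K_\sigma(I)$ then gives $\pi\ge0$ on $\mathbb R^n$. Also, $f(x^u+v)\ge f_u+\pi(v)-2\sum_{j\in I}|\rho_j(x^u)|$ for every $v$. Therefore

$$f_u-f^*\le2\omega\Delta_u\sum_{j=1}^m\|a_j\|.\tag{15}$$

Since $\Delta_k\to0$, there are infinitely many such $u$, and so $f(x^*)=f^*$.

We claim that $\Delta_k\ge c\min\{\eta_0,R_k\}$ for all $k$, with $0<c<1$. If no unsuccessful iteration precedes $k$, then $\Delta_k\ge\Delta_0$. Otherwise let $u<k$ be the last one, so that $\Delta_k\ge\tau^{\alpha_L}\Delta_u$. Either $\omega\Delta_u>\eta$, or (14) and (15) give $R_k\le R_u\le C\Delta_u$. This proves the claim.

Since $R_{k+1}=R_k-\Delta_k$, we reach $R_k\le\eta_0$ within $R_0/(c\eta_0)$ iterations. From then on, $R_{k+1}\le(1-c)R_k$. The result follows from (14) with $k=0$. □

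We now return to problem (2). From here on, "for large $k$" allows a threshold that depends on the run. For smooth functions, it is known that the steplength controls stationarity at unsuccessful iterations [8, 19]. The next proposition is a counterpart for (2).

**Proposition 4.1** *There exist $C$, independent of $\eta$, and $\bar\Delta=\bar\Delta(\eta)>0$ such that $e(x^k)\le C\Delta_k$ at every unsuccessful iteration with $\Delta_k\le\bar\Delta$.*

*Proof* There exist $\beta,\gamma>0$ with the following property: if some of the hyperplanes $\Pi_j$ are within distance $R\le\beta$ of a point $x$, they have a common point within distance $\gamma R$ of $x$. Indeed, the residual of an inconsistent linear system is bounded away from zero, and Hoffman's bound applies to the consistent ones.

Write $x:=x^k$, $\Delta:=\Delta_k$ and $K:=1+\gamma+\omega$. We require $K^m\bar\Delta\le\min\{\beta,\eta\}$. One of the $m+1$ intervals $(K^i\Delta,K^{i+1}\Delta]$, $0\le i\le m$, contains none of the numbers $\operatorname{dist}(x,\Pi_j)$. For this $i$, put $R:=K^i\Delta$ and $I:=\mathcal I(x,R)$. Then $\Gamma^k$ conforms to $I$. Choose $\hat x\in\bigcap_{j\in I}\Pi_j$ with $\|\hat x-x\|\le\gamma R$, taking $\hat x:=x$ if $I=\emptyset$.

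The closed ball $B$ with center $x$ and radius $KR$ contains $\hat x$ and all trial points. It meets no $\Pi_j$ with $j\notin I$. Hence a point $z\in B$ is feasible if and only if $z-\hat x$ belongs to
$$T:=\{v:a_j^Tv\le0,\ j\in I\cap\mathcal J\}.$$
In particular, $\hat x\in\Omega$. Moreover, $\hat x$ and any $z\in B$ share a cell. So $p(z)=p(\hat x)+\pi(z-\hat x)$, where $\pi$ is the directional derivative of $p$ at $\hat x$. The function $\pi$ is sublinear, and linear on each $\mathcal K_\sigma(I)$.

Let $d\in\Gamma^k\cap T$. Then $x+\Delta d\in\Omega$, and sublinearity gives $p(x+\Delta d)-p(x)\le\Delta\pi(d)$. Since the iteration is unsuccessful and $\nabla h$ is Lipschitz,
$$\pi(d)+\nabla h(E\hat x)^TEd\ge-C\Delta.$$
The cone $T$ is a union of cones $\mathcal K_\sigma(I)$. By (3), it follows that
$$\pi(v)+\nabla h(E\hat x)^TEv\ge-C\Delta\|v\|\qquad\text{for all }v\in T.$$
Take $v$ such that $\hat x+v$ is the projection of $\hat x$ onto $X^*$; then $v\in T$. Convexity and (4) yield
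$$\ell(\hat x)+\varphi(\hat x)^2\le C\Delta\operatorname{dist}(\hat x,X^*)\le C_4\Delta\big(\ell(\hat x)+\varphi(\hat x)\big).$$
We also require $C_4\bar\Delta\le1/2$. Then $\ell(\hat x)/2+\varphi(\hat x)^2\le C_4\Delta\varphi(\hat x)$, so both $\varphi(\hat x)$ and $\ell(\hat x)$ are at most $C_4\Delta$. The Lipschitz continuity of $e$ completes the proof. □

**Lemma 4.2**

(i) *For every $k$,*
$$\Delta_{k+N_1}\le\max\Big\{\Delta_k/\tau,\ C\max_{k\le t\le k+N_1}e(x^t)\Big\}.$$
*If $x^k,\dots,x^{k+N_1}$ is flat, $e$ can be replaced by $\varphi$.*

(ii) *$f_k\to f^*$, $e(x^k)\to0$ and $\Delta_k\to0$.*

(iii) *For each $N$ there exists $\delta_N>0$, independent of the run, with the following property. For large $k$, if $x^k,\dots,x^{k+N}$ is not flat, then $f_k-f_{k+N}\ge\delta_N\Delta_k$.*

*Proof* (i) Suppose $\Delta_{k+N_1}\ge\Delta_k$. Take the two points of Lemma 4.1(ii), and write their difference as $\Delta_kw$ with $w\in S_{N_1}$. If $Ew\ne0$, their images under $E$ are at least $c\Delta_k$ apart, so $\varphi\ge\delta\Delta_k$ at one of them. If $Ew=0$, their values of $\ell$ are different, which is impossible in the flat case. These values differ by at least $\delta\Delta_k$, so $\ell\ge\delta\Delta_k$ at one of the points. Finally, $\Delta_{k+N_1}\le\tau^{\alpha_UN_1}\Delta_k$.

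(ii) By (4), $\{e(x^k)\}$ is bounded, and by (i) so is $\{\Delta_k\}$. If $\inf\Delta_k>0$, there are infinitely many successful steps, all in one finite set. Lemma 3.1 with $\Delta=1$ then gives $f_k\to-\infty$, a contradiction. Hence there are unsuccessful iterations with arbitrarily small steplength. Proposition 4.1 and monotonicity give $f_k\to f^*$, so $e(x^k)\to0$. Now (i) gives $\limsup\Delta_k\le\tau^{-1}\limsup\Delta_k$, and thus $\Delta_k\to0$.

(iii) Two of the points, $x^i$ and $x^j$, have equal labels and different values of $\ell$. By Lemma 4.1(i), $|\ell(x^i)-\ell(x^j)|\ge2\delta_N\Delta_k$ for a suitable $\delta_N$. On the other hand,
$$|\varphi(x^i)^2-\varphi(x^j)^2|\le C\big(\varphi(x^i)+\varphi(x^j)\big)\Delta_k,$$
which is at most $\delta_N\Delta_k$ for large $k$, by (ii). So $f_k-f_{k+N}\ge|f_i-f_j|\ge\delta_N\Delta_k$. □

Theorem 3.1 allows us to extend Proposition 4.1 to the successful iterations.

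**Proposition 4.2** *There exists $C$ such that $f_k-f^*\le e(x^k)\le C\Delta_k$ for large $k$.*

*Proof* The first inequality holds as soon as $\varphi(x^k)\le1$. Fix an integer $N\ge2C_0$. Let $u<k$ be the last unsuccessful iteration before $k$. Since $\Delta_k\to0$, the index $u$ tends to infinity with $k$. For large $k$ we have
$$\tau^{\alpha_L}\Delta_u\le\Delta_{u+1}\le\dots\le\Delta_k\le1,$$
and Proposition 4.1 gives $f_u-f^*\le e(x^u)\le C\Delta_k$.

The points $x^u=x^{u+1},x^{u+2},\dots,x^k$ form a descent path, which we turn into a chain of length $\mathcal L=\sum_{u<t<k}\Delta_t$. Divide each maximal stretch of constant steplength into blocks of $N$ steps and a remainder of fewer than $N$ steps. Each flat block is one segment. Every other step is a segment by itself.

The flat blocks cost at most $\mathcal L/N$. The other blocks cost at most $N(f_u-f^*)/\delta_N$, by Lemma 4.2(iii). The stretches have distinct steplengths of the form $\tau^{-i}\Delta_k$, $i\ge0$, so the remainders cost at most $N\Delta_k\tau/(\tau-1)$. Theorem 3.1 now gives
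$$\mathcal L\le C_0(\mathcal L/N+C\Delta_k),$$
whence $\mathcal L\le C\Delta_k$. Thus $e(x^k)\le e(x^u)+C\mathcal L\le C\Delta_k$. □

**Lemma 4.3** *There exists $N_2$, independent of the run, with the following property. For large $k$, if $x^k,\dots,x^{k+N_2}$ is flat, then $\Delta_{k+N_2}\le\Delta_k/\tau$.*

*Proof* We first find $K$ such that, for large $k$ and every $j\ge k$,

$$x^k,\dots,x^j\ \text{flat}\quad\Longrightarrow\quad\Delta_j\le K\Delta_k.\tag{16}$$

For $k\le t\le j$, put $\Phi_t:=\Delta_k+\max_{k\le i\le t}\varphi(x^i)$. Then $\Delta_t\le C\Phi_t$. This is clear for $t<k+N_1$, and follows for larger $t$ by induction from the flat case of Lemma 4.2(i). Since $\varphi$ is Lipschitz, we get $\Phi_{t+1}\le C_5\Phi_t$ for $t<j$, with $C_5\ge1$. By (5), $\Phi_{t+1}=\Phi_t$ unless the label of $x^{t+1}$ differs from those of $x^k,\dots,x^t$. Hence $\Phi_j\le C_5^M\Phi_k$. Proposition 4.2 gives $\Phi_k\le C\Delta_k$, and (16) follows.

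Now let $k$ be large, let $x^k,\dots,x^{k+N}$ be flat, and suppose $\Delta_{k+N}\ge\Delta_k$. For $k\le t\le k+N$, apply (16) to the parts before and after $x^t$. This gives $\Delta_k/K\le\Delta_t\le K\Delta_k$. After deleting repeated points, we obtain a flat descent path with steps in $\Delta_kS$, where
$$S:=\{\tau^id:\ d\in D,\ i\in\mathbb Z,\ 1/K\le\tau^i\le K\}.$$
It has at least $N/(1+\alpha_U)$ steps, and $\varphi(x^k)\le C\Delta_k$. Lemma 3.2, with $V=\mathbb R^s$, bounds $N$ by a constant. Any larger integer serves as $N_2$. □

**Theorem 4.2** *Under Assumptions 2.1–2.3, there exist $C>0$ and $q\in(0,1)$, depending only on the problem and on $D,\tau,\alpha_L,\alpha_U$, with the following property. Every run of Algorithm 4.1 converges to a minimizer $x^*$, and there is an index $k_0$, depending on the run, such that*
$$\|x^k-x^*\|+f(x^k)-f^*\le C\Delta_k,\qquad\Delta_{k+t}\le Cq^t\Delta_k$$
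*for all $k\ge k_0$ and $t\ge0$. In particular, the iterates, the function values and the steplengths converge R-linearly.*

*Proof* For large $k$, inequality (13) holds with $N=N_2$. If $x^k,\dots,x^{k+N_2}$ is flat, this follows from Lemma 4.3. Otherwise it follows from Lemma 4.2(iii), since $\Delta_{k+N_2}\le\tau^{\alpha_UN_2}\Delta_k$.

Lemma 4.1(iii) and Proposition 4.2 then give $R_k\le C_6\Delta_k$ for large $k$, with $C_6>1$. Consequently,
$$R_{k+1}=R_k-\Delta_k\le qR_k,\qquad q:=1-1/C_6,$$
and $\Delta_{k+t}\le R_{k+t}\le C_6q^t\Delta_k$. The iterates converge to a point $x^*$ with $\|x^k-x^*\|\le\omega R_k\le\omega C_6\Delta_k$. By (4) and Lemma 4.2(ii), $x^*\in X^*$. The bound on $f_k-f^*$ is in Proposition 4.2. □

The bound $\|x^k-x^*\|\le C\Delta_k$ makes available the square-root identification device of Facchinei, Fischer and Kanzow [20].

**Corollary 4.1** *In Theorem 4.2, $\mathcal I(x^k,\sqrt{\Delta_k})=\{j:\rho_j(x^*)=0\}$ for large $k$. If $E=0$, as in problem (1), then for large $k$ the orthogonal projection of $x^k$ onto the intersection of these hyperplanes is an exact minimizer.*

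*Proof* The hyperplanes through $x^*$ are eventually within distance $C\Delta_k\le\sqrt{\Delta_k}$ of $x^k$. The distances from the others have positive limits. Let $Z$ be the intersection of the former, with $Z=\mathbb R^n$ if there are none. A neighborhood of $x^*$ in $Z$ lies in $\Omega$ and in one cell. If $E=0$, then $f$ is affine there and minimal at $x^*$, hence constant. The projections converge to $x^*$, so they eventually lie in this neighborhood. □

**Remark 4.1** It suffices that $\nabla h$ be Lipschitz and strongly monotone on bounded sets, provided $C$ and $q$ may also depend on $f(x^0)$. This covers $L_1$-regularized logistic regression.

To see this, translate so that $\bar y=0$. Since $r$ is convex, nonnegative and vanishes only at $0$, there is $R$ with $r(y)>f(x^0)-f^*$ for $\|y\|\ge R$. Let $\chi$ be smooth, compactly supported and equal to $1$ for $\|y\|\le3R$. Let $L'$ be a Lipschitz constant of $\nabla(\chi r)$, and set
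$$\tilde r(y):=\chi(y)r(y)+(L'+1)\max\{\|y\|-R,0\}^2.$$
The last term is convex, and its Hessian is at least $(L'+1)I$ for $\|y\|>2R$. So $\tilde r$ is strongly convex on $\mathbb R^s$ and has a Lipschitz gradient. It equals $r$ for $\|y\|\le R$ and, by convexity, exceeds $f(x^0)-f^*$ elsewhere. Replacing $r$ by $\tilde r$ therefore changes neither $X^*$ nor any comparison made by the algorithm.

## 5 Sharpness of the Results

The convergence cannot be R-superlinear unless the iterates are eventually constant. Indeed, a successful iteration satisfies $\|x^{k+1}-x^k\|\ge c\Delta_0\tau^{\alpha_Lk}$. If there are infinitely many of them, then $\limsup_k\|x^k-x^*\|^{1/k}\ge\tau^{\alpha_L}$.

We next show that $h(Ex)$ cannot be replaced by an arbitrary smooth convex term.

**Example 5.1** On $\Omega:=\{x\in\mathbb R^2:1\le x_1\le2\}$, let
$$f(x):=|x_2|+\frac{\max\{x_2,0\}^2}{x_1}+\frac{\max\{-x_2,0\}^2}{3-x_1}.$$
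The last two terms are convex and have locally Lipschitz gradients for $0<x_1<3$. The level sets are compact, $X^*=[1,2]\times\{0\}$, and $f(x)-f^*\ge\operatorname{dist}(x,X^*)$. The four signed coordinate directions conform to every subset of the lines $x_1=1$, $x_1=2$, $x_2=0$. Take them as $D=\Gamma^k$, and let
$$\tau=2,\quad\alpha_L=-1,\quad\alpha_U=0,\quad\Delta_0=1,\quad x^0=(1,1/3)^T.$$

While the steplength is $\Delta=2^{-i}$, the iterates lie in a bounded part of $x^0+\Delta\mathbb Z^2$. So this stage ends with an unsuccessful iteration, at a point $x$ with $x_2/\Delta\in(-1)^i/3+\mathbb Z$.

If $|x_2|>\Delta$, a step toward the line $x_2=0$ lowers $f$. The same is true if $|x_2|=2\Delta/3$, since $|x_2|$ is halved and the relevant denominator changes by a factor of at most $2$. Hence $x_2=(-1)^i\Delta/3$. Now $f$ is strictly decreasing in $x_1$ for $x_2>0$, and strictly increasing in $x_1$ for $x_2<0$. Therefore $x_1=2$ for even $i$, and $x_1=1$ for odd $i$.

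Thus every run has both $(1,0)^T$ and $(2,0)^T$ as limit points. Moreover, stage $i\ge1$ needs at least $2^i$ successful iterations, so $f(x^k)-f^*\ge1/(3k)$ for infinitely many $k$. The iterates do not converge, and the function values do not converge linearly.

## 6 Concluding Remarks

The method of [5] converges R-linearly to a single solution of every discrete $L_1$–approximation problem. With directions conforming to the constraints as well, the same holds for all problems (2) satisfying Assumptions 2.1–2.3. The proofs use the finiteness of $D$ and the bounds on the exponents $\alpha_k$. They do not cover search steps that range over an entire mesh, which the framework of [3, 4] permits.

Our constants come from pigeonhole arguments and can be very large, and no bound polynomial in $m$ and $n$ is claimed. As in [5], a conforming set may contain exponentially many directions near a degenerate point. It would be useful to find realistic constants for special matrices, and to decide whether Theorem 4.2 holds for all convex piecewise quadratic functions.
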